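# An Attouch–Brezis type optimality condition for quasiconvex functions on closed convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a lower semicontinuous quasiconvex function $f$ on a Banach space attain a finite minimum on a closed convex set $C$ at $x_0$. We prove that $0\in\partial f(x_0)+N(C;x_0)$ under a single assumption: the directions in which the upper Dini derivative of $f$ at $x_0$ is not $+\infty$, together with $x_0-C$, generate a convex cone which is a closed subspace. For convex $f$ this is the Attouch–Brezis condition. We extend the rule to finite sums of such functions when the corresponding cone is the whole space. We also characterize the lower semicontinuous quasiconvex functions for which the rule holds on every closed convex set.

2020 *Mathematics Subject Classification.* 49J52, 90C26, 90C46.

*Key words and phrases.* quasiconvexity, qualification condition, Dini derivative, subdifferential, normal cone.

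## 1. Introduction

We study the problem

$$(\mathcal P)\quad\begin{cases}\text{minimize } f(x),\\ x\in C,\end{cases}$$

in which $C$ is a closed convex subset of a real Banach space $X$ and $f\colon X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous (l.s.c.). At a solution $x_0$ with $f(x_0)$ finite, one would like to have

$$0\in\partial f(x_0)+N(C;x_0),\tag{1.1}$$

where $\partial$ is the Clarke–Rockafellar subdifferential.

For convex $f$, Attouch and Brezis [1] proved that (1.1) holds whenever $\mathbb R^+(\operatorname{dom}f-C)$ is a closed subspace. For nonconvex $f$, the usual assumptions are of another kind. One takes $f$ Lipschitz near $x_0$, or the problem calm (Clarke [3]). Alternatively, one forbids nonzero singular subgradients in $-N(C;x_0)$ and adds, in infinite dimensions, a directional Lipschitz or normal compactness property (Rockafellar [12], Jourani and Thibault [8], Mordukhovich [9]).

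For quasiconvex $f$, Jaddar and Jabri [7, Theorem 2.1], using a formula of Hassouni and Jaddar [6], obtained (1.1) under three assumptions:

- **(H1)** the set $\{x;\ f(x)<f(x_0)\}$ is nonempty and open;
- **(H2)** $\partial f(x_0)$ is nonempty and $w^*$-compact;
- **(H3)** $0\notin\partial f(x)$ for all $x$ near $x_0$ with $f(x)=f(x_0)$.

Later work on quasiconvex programs includes conditions with the Greenberg–Pierskalla subdifferential (Suzuki [14]) and, in Asplund spaces, with Fréchet subgradients at nearby points (Caro, Correa and Hantoute [2]).

Does the Attouch–Brezis condition itself have a quasiconvex version? We show that it does. It suffices to replace $\operatorname{dom}f-x_0$ by the set of directions along which the difference quotients of $f$ at the single point $x_0$ stay bounded above. No calmness, normal compactness or condition on singular subgradients is assumed. In particular, (H1)–(H3) can be replaced by the weaker requirement

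$$\kappa(f;x_0):=\liminf_{s\searrow0}\ \frac1s\sup_{\|x-x_0\|\le s}\big(f(x)-f(x_0)\big)<+\infty .$$

The multiplier is moreover found in a limiting subdifferential, which is contained in $\partial f(x_0)$.

Section 2 contains this result. Section 3 treats sums of quasiconvex functions. Section 4 gives the exact condition on $f$ under which (1.1) holds for every $C$, and then a multiplier rule for inequality constraints.

We write $B$ for the closed unit ball of $X$, $B_Y$ for that of a space $Y$, $Cl$ for closure, and $\mathbb R^+=[0,\infty)$. Put

$$S_\lambda(f)=\{x;\ f(x)\le\lambda\},\qquad \tilde S_\lambda(f)=\{x;\ f(x)<\lambda\}.$$

Quasiconvexity means that all these sets are convex. For $A\subset X$, let

$$N(A;x_0)=\{x^*\in X^*;\ \langle x^*,x-x_0\rangle\le0\ \ \forall x\in A\}.$$

*In all proofs we normalize $x_0=0$ and $f(0)=0$, and we write $S=\tilde S_0(f)$.*

The notation $y\to_f x_0$ stands for $y\to x_0$ and $f(y)\to f(x_0)$. The set $\partial f(x_0)$ consists of the $x^*\in X^*$ majorized by

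$$f^{\nearrow}(x_0;v)=\sup_{\varepsilon>0}\ \limsup_{y\to_f x_0,\ t\searrow0}\ \inf_{\|w-v\|\le\varepsilon}\frac{f(y+tw)-f(y)}t .$$

By [13], the epigraph of $f^{\nearrow}(x_0;\cdot)$ is a closed convex cone containing the origin, and $f^{\nearrow}(x_0;\cdot)$ is the support function of $\partial f(x_0)$ when this set is nonempty. If $f$ is Lipschitz near $x_0$, it is Clarke's directional derivative.

The definition and lower semicontinuity give the following property, in our normalization. If $f^{\nearrow}(0;v)\le r\in\mathbb R$ and $\varepsilon>0$, there is $\delta>0$ such that, whenever $\|y\|\le\delta$, $f(y)\le\delta$ and $0<t\le\delta$,

$$\exists z\in X:\qquad\|z-y-tv\|\le\varepsilon t,\qquad f(z)\le f(y)+t(r+\varepsilon).\tag{1.2}$$

For $\varepsilon\ge0$ and $f(y)$ finite, $\hat\partial_\varepsilon f(y)$ is the set of $y^*\in X^*$ with

$$\liminf_{x\to y}\frac{f(x)-f(y)-\langle y^*,x-y\rangle}{\|x-y\|}\ge-\varepsilon .$$

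Consider all bounded sequences $x_n^*\in\hat\partial_{\varepsilon_n}f(y_n)$ with $\varepsilon_n\to0$ and $y_n\to_f x_0$. Their $w^*$-limits form Mordukhovich's subdifferential $\partial_Mf(x_0)$ (see [9]). We denote the set of their $w^*$-cluster points by $\partial_Lf(x_0)$. Then

$$\partial_Mf(x_0)\subset\partial_Lf(x_0)\subset\partial f(x_0).$$

To see the second inclusion, let $t\to0$ in (1.2) at $y=y_n$. For large $n$ this gives $\langle x_n^*,v\rangle\le r+\varepsilon+\varepsilon\|x_n^*\|+\varepsilon_n(\|v\|+\varepsilon)$, and $\varepsilon$ is arbitrary.

Finally, a *set of scales* is a set $\Theta\subset(0,\infty)$ with infimum $0$, for instance $(0,\infty)$ or a sequence tending to $0$. We put

$$D_\Theta(f;x_0)=\Big\{v;\ \limsup_{t\to0,\ t\in\Theta}\frac{f(x_0+tv)-f(x_0)}t<+\infty\Big\},$$

$$W(f;x_0)=\Big\{v;\ \liminf_{t\searrow0,\ w\to v}\frac{f(x_0+tw)-f(x_0)}t<+\infty\Big\}.$$

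Clearly $D_\Theta(f;x_0)\subset W(f;x_0)$. See Crouzeix [4] for Dini derivatives of quasiconvex functions.

## 2. Minimization of a quasiconvex function

Our main result is the following.

**Theorem 2.1.** *Let $X$ be a Banach space, $f\colon X\to\mathbb R\cup\{+\infty\}$ l.s.c. and quasiconvex, $C$ closed and convex, and $x_0$ a solution of $(\mathcal P)$ with $f(x_0)$ finite. Assume one of the following.*

(a) *For some set of scales $\Theta$, the cone $Y=\mathbb R^+\big(D_\Theta(f;x_0)-(C-x_0)\big)$ is a closed linear subspace.*

(b) *The set $\tilde S_{f(x_0)}(f)-C$ is empty or has an interior point relative to its closed affine hull, and the closed convex cone generated by $W(f;x_0)-(C-x_0)$ is a linear subspace.*

*Then there is $x^*\in\partial_Lf(x_0)$ with $-x^*\in N(C;x_0)$. In particular, (1.1) holds. Moreover:*

1. *Under* (b)*, or under* (a) *with $Y=X$, one can take $x^*\in\partial_Mf(x_0)$.*
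2. *If $\kappa(f;x_0)<+\infty$, then* (a) *holds with $Y=X$ whatever $C$ is, and one can take $x^*\in\partial_Mf(x_0)$ with $\|x^*\|\le\kappa(f;x_0)$.*

The proof rests on two lemmas. The first is classical in substance. It combines Rådström's cancellation argument [10] with the arguments of the open mapping theorem, as in [11].

**Lemma 2.1.** *Let $Y$ and $Z$ be Banach spaces.*

(i) *If $Y$ is the union of an increasing sequence of convex sets, then the closure of one of them is a neighborhood of $0$.*

(ii) *Let $\Lambda\colon Z\to Y$ be linear and continuous, $G\subset Z$ closed, bounded and convex, and $0\le\beta<\alpha$. If $\alpha B_Y\subset Cl(\Lambda G+\beta B_Y)$, then $0\in\Lambda G$.*

*Proof.* (i) By Baire's theorem, one of the closures contains a ball $y+\rho B_Y$. A later one also contains $-y$, hence it contains $(\rho/2)B_Y$.

(ii) Fix $q\in(\beta/\alpha,1)$, so that $\alpha B_Y\subset\Lambda G+q\alpha B_Y$. Starting from $y_0=0$, choose $g_n\in G$ and $y_{n+1}\in\alpha B_Y$ with $y_n=\Lambda g_n+qy_{n+1}$. Then $g=(1-q)\sum_{n\ge0}q^ng_n$ belongs to $G$, and $\Lambda g=0$. □

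The second lemma produces bounded subgradients from an *upper* estimate for $f$ along one sequence.

**Lemma 2.2.** *Let $f$ be l.s.c. with $f(0)=0$, and let $0\le K<\infty$. Suppose that $u_n^*\in X^*$, $z_n\in X$ and $\mu_n>0$ satisfy:*

(i) *$\|u_n^*\|=1$, $z_n\to0$, $s_n:=\langle u_n^*,z_n\rangle>0$ and $\mu_n/s_n\to0$;*

(ii) *$\limsup_n f(z_n)/s_n\le K$;*

(iii) *$f(x)\ge-\mu_n$ whenever $x\in B$ and $\langle u_n^*,x\rangle>\mu_n$.*

*Then there are $y_n\to_f0$, $\varepsilon_n\to0$ and $\lambda_n\ge0$ with $\limsup_n\lambda_n\le K$, such that $\lambda_nu_n^*\in\hat\partial_{\varepsilon_n}f(y_n)$ for large $n$.*

*Proof.* We consider only large $n$, and note that $s_n\to0$. Put

$$a_n=\max\{f(z_n),0\},\qquad K_n=\frac{a_n+2\mu_n}{s_n-2\mu_n}.$$

Then $\limsup K_n\le K$. Since $K_n(s_n-2\mu_n)>a_n+\mu_n$, there is a $C^1$ function $\psi_n\colon\mathbb R\to\mathbb R^+$ with

$$-K_n\le\psi_n'\le0,\qquad\psi_n(s_n)=0,\qquad\psi_n(2\mu_n)>a_n+\mu_n .$$

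The closed set $M_n=\{x\in B;\ \langle u_n^*,x\rangle\ge2\mu_n\}$ contains $z_n$. The l.s.c. function $F_n=f+\psi_n\circ u_n^*$ is at least $-\mu_n$ on $M_n$, and $F_n(z_n)\le a_n$.

Let $\varepsilon_n=\sqrt{s_n}$. Ekeland's principle [5] gives a point $y_n\in M_n$ which minimizes $F_n+\varepsilon_n\|\cdot-y_n\|$ on $M_n$ and satisfies

$$F_n(y_n)+\varepsilon_n\|y_n-z_n\|\le a_n .$$

Hence $\|y_n-z_n\|\le(a_n+\mu_n)/\sqrt{s_n}\to0$ and $-\mu_n\le f(y_n)\le a_n$. Thus $y_n\to_f0$.

If $\langle u_n^*,y_n\rangle=2\mu_n$, then $F_n(y_n)\ge-\mu_n+\psi_n(2\mu_n)>a_n$, which is false. So $y_n$ is interior to $M_n$ for large $n$, and it is an unconstrained local minimizer of $F_n+\varepsilon_n\|\cdot-y_n\|$. The conclusion follows with $\lambda_n=-\psi_n'(\langle u_n^*,y_n\rangle)\in[0,K_n]$. □

*Proof of Theorem 2.1.* If $0\notin Cl(S)$, then $0$ is a local minimizer of $f$ on $X$, and $x^*=0$ has all the required properties. So assume that $0\in Cl(S)$.

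For $z\in S$, quasiconvexity gives $f(tz)\le0$ for $0\le t\le1$. Hence

$$S\subset D_\Theta(f;0)\subset W(f;0).\tag{2.1}$$

As in [7], we try to separate $S$ from $C$. Under (a) we do so only approximately.

*Case* (a). The subspace $Y$ contains $C$ and $D_\Theta(f;0)$, hence also $S$. Put $C_1=C\cap B$ and

$$E_k=\{v\in kB;\ f(tv)\le kt\ \text{ for all }t\in\Theta\text{ with }t\le1/k\}.\tag{2.2}$$

These sets are convex, contain $0$, and increase to $D_\Theta(f;0)$. So $Y$ is the increasing union of the convex sets $k(E_k-C_1)$. By Lemma 2.1(i), there are $k$ and $\rho>0$ with

$$\rho B_Y\subset Cl(E_k-C_1).\tag{2.3}$$

Take $\tau_n\in\Theta$ tending to $0$. Put $\mu_n=\tau_n^2$ and $G_n=S_{-\mu_n}(f)\cap B\subset Y$. Each point of $S\cap B$ lies in $G_n$ for large $n$. So $G_n$ is eventually nonempty, and $d_n:=\operatorname{dist}(0,G_n)\to0$.

Since $0$ solves $(\mathcal P)$, we have $0\notin G_n-C_1$. Lemma 2.1(ii), with $\Lambda(z,c)=z-c$ and $\beta=0$, shows that some point of $\mu_nB_Y$ lies outside $Cl(G_n-C_1)$. Separate this point from that set in $Y$, and extend the functional to $X$ with the same norm. We obtain $u_n^*\in X^*$ such that

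$$\|u_n^*\|=\|u_n^*|_Y\|=1,\qquad\langle u_n^*,z-c\rangle\le\mu_n\quad\forall z\in G_n,\ \forall c\in C_1 .\tag{2.4}$$

Taking $c=0$ gives condition (iii) of Lemma 2.2. Taking $z$ of almost minimal norm gives

$$\langle u_n^*,c\rangle\ge-\mu_n-d_n\qquad\forall c\in C_1 .\tag{2.5}$$

By (2.3) and (2.5), $\sup_{E_k}u_n^*\ge\rho-\mu_n-d_n$. Choose $e_n\in E_k$ with $\liminf\langle u_n^*,e_n\rangle\ge\rho$, and put $z_n=\tau_ne_n$. For large $n$ we have $f(z_n)\le k\tau_n$, so Lemma 2.2 applies with $K=k/\rho$.

Let $x^*$ be a $w^*$-cluster point of the resulting bounded sequence $(\lambda_nu_n^*)$. Then $x^*\in\partial_Lf(0)$ and $\|x^*\|\le K$. By (2.5), $x^*$ is nonnegative on $C_1$, hence on $C$. This is the required multiplier.

Suppose now that $Y=X$. If $(u_n^*)$ has a nonzero $w^*$-cluster point $u^*$, then $u^*\le0$ on $(S\cap B)-C_1$. The constant sequence $u^*/\|u^*\|$ then satisfies (2.4), and we use it in place of $(u_n^*)$. Otherwise $(u_n^*)$ is $w^*$-convergent to $0$. In both cases a subsequence of $(\lambda_nu_n^*)$ is $w^*$-convergent, and we may take $x^*\in\partial_Mf(0)$.

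If $\kappa(f;0)<\infty$, choose $\tau_n\to0$ realizing the lower limit that defines it, and let $\Theta=\{\tau_n\}$. Then $B\subset D_\Theta(f;0)$, so $Y=X$. In the argument above we may now take $e_n\in B$ with $\langle u_n^*,e_n\rangle\to1$. Lemma 2.2 then applies with $K=\kappa(f;0)$, which proves assertion 2.

*Case* (b). We have $0\in Cl(S-C)$ and $0\notin S-C$. Separation in the closed affine hull of $S-C$, which is a subspace, gives a unit functional $u^*\in X^*$ that is nonpositive and not identically zero on $S-C$. Since $0\in C\cap Cl(S)$, we get $u^*\le0$ on $S$ and $u^*\ge0$ on $C$.

Suppose that $u^*\le0$ on $W(f;0)$. Then $u^*$ is nonpositive on the subspace in (b), so it vanishes there. By (2.1), it vanishes on $S-C$, a contradiction.

Hence $\langle u^*,v\rangle>0$ for some $v\in W(f;0)$. Take $t_n\searrow0$ and $w_n\to v$ with $f(t_nw_n)/t_n$ bounded above. Lemma 2.2 applies with $u_n^*=u^*$, $z_n=t_nw_n$ and $\mu_n=t_n^2$. A subsequence of $(\lambda_n)$ converges to some $\lambda\ge0$. Then $x^*=\lambda u^*$ belongs to $\partial_Mf(0)$, and $-x^*\in N(C;0)$. □

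Condition (a) is unchanged when $C$ is intersected with a closed ball centered at $x_0$, so case (a) also covers local solutions. We now compare the theorem with earlier results.

*The theorem of Jaddar and Jabri.* Assumptions (H1) and (H2) imply $\kappa(f;0)<\infty$. Indeed, (H1) gives a ball $b+2\varepsilon B\subset S$, so $f\le0$ on $tb+2\varepsilon tB$ for $0<t\le1$. By (H2), $f^{\nearrow}(0;-b)\le r$ for some real $r\ge0$. For small $t$, (1.2) gives $z$ with $\|z+tb\|\le\varepsilon t$ and $f(z)\le t(r+\varepsilon)$. Taking midpoints, we find $f\le t(r+\varepsilon)$ on $(\varepsilon t/2)B$. So [7, Theorem 2.1] is contained in assertion 2.

*The convex case.* If $f$ is convex, then $D_\Theta(f;x_0)=\mathbb R^+(\operatorname{dom}f-x_0)$. Thus (a) is exactly the condition of [1].

*The finite-dimensional case.* In $\mathbb R^n$ the first half of (b) always holds. If $u^*\le0$ on $W(f;x_0)$, then $(u^*,0)$ is a Fréchet normal to the epigraph of $f$, so $u^*$ is a singular subgradient. The usual condition on singular subgradients therefore implies (b). Much less is enough: it suffices that the lower Dini derivative at $x_0$ be different from $+\infty$ in $n+1$ directions that positively span $\mathbb R^n$.

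**Example 2.1.** Let $s_n=1/n!$, and define

$$\varphi(x)=\begin{cases}-\sqrt{|x|},&x\le0,\\ x+s_n,&s_{n+1}<x\le s_n,\ n\ge1,\\ x+1,&x>1.\end{cases}$$

This function is increasing and l.s.c., and $\kappa(\varphi;0)\le2$. So Theorem 2.1 applies at $0$ with $C=\mathbb R^+$. However, $\varphi$ has discontinuities in every neighborhood of $0$, and $1$ is a singular subgradient lying in $-N(C;0)$. The problem is not calm either, because $\inf_{C+a}\varphi=-\sqrt{|a|}$ for $a<0$.

Normal compactness can fail at the same time. Let $Q=\{y\in\ell^2;\ |y_n|\le2^{-n}\ \forall n\}$ and $X=\mathbb R\times\ell^2\times\ell^2$. Put $f(x,y,z)=\varphi(x)$ if $y\in Q$, and $+\infty$ otherwise. Take $C=\mathbb R^+\times\ell^2\times Q$. Then (a) holds at $0$ with $Y=X$, although neither $C$ nor the epigraph of $f$ is sequentially normally compact there.

**Example 2.2.** In each of the following cases, $0$ solves $(\mathcal P)$ and (1.1) fails.

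1. Let $f(x)=-\sqrt{|x|}$ on $\mathbb R$ and $C=\{0\}$. Here $\kappa(f;0)=0$, but $f^{\nearrow}(0;0)=-\infty$, so $\partial f(0)=\varnothing$. Thus quasiconvexity cannot be omitted.
2. Let $\omega$ be continuous, concave and increasing on $\mathbb R^+$, with $\omega(0)=0$ and $\omega(s)/s\to\infty$ as $s\searrow0$. Take $f(x)=\operatorname{sign}(x)\,\omega(|x|)$ and $C=\mathbb R^+$. Then $f^{\nearrow}(0;-1)=-\infty$. So no such modulus can replace the linear rate in $\kappa$.
3. On $\ell^2$, let $f(y)=-y_1$ on $Q$ and $f=+\infty$ elsewhere. Let $C$ be the segment from $0$ to $(1/n)_n$. Then $C\cap Q=\{0\}$, the only subgradient at $0$ is $y\mapsto-y_1$, and $D_\Theta(f;0)$ is dense. So density of $Y$ is not enough in (a), and the first half of (b) cannot be omitted.

## 3. Minimization of a sum of quasiconvex functions

A sum of quasiconvex functions need not have convex level sets. Nevertheless, the rule extends to sums, for the Clarke–Rockafellar subdifferential, when the cone is the whole space. We give $X^m$ the maximum norm and write $\Delta(A)=\{(x,\dots,x);\ x\in A\}$.

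**Theorem 3.1.** *Let $f_1,\dots,f_m\colon X\to\mathbb R\cup\{+\infty\}$ be l.s.c. and finite at $x_0$, each being quasiconvex or Lipschitz near $x_0$. Assume that, for some set of scales $\Theta$,*

$$\mathbb R^+\prod_{i=1}^mD_\Theta(f_i;x_0)-\Delta(X)=X^m.\tag{3.1}$$

*If $x_0$ is a local minimizer of $f_1+\dots+f_m$, then*

$$0\in\partial f_1(x_0)+\dots+\partial f_m(x_0).$$

For $m=2$, condition (3.1) reads $\mathbb R^+(D_\Theta(f_1;x_0)-D_\Theta(f_2;x_0))=X$. For any $m$, it holds if all the functions but one have upper Dini derivatives different from $+\infty$ in every direction at $x_0$. The remaining function may be the indicator function of $C$.

The proof uses a uniform version of the known fact that a Clarke tangent vector plus a contingent vector is contingent. Convexity of the level sets then lets us cancel the errors.

*Proof.* Normalize $x_0=0$ and $f_i(0)=0$. Exhaust $D_\Theta(f_i;0)$ by the sets (2.2) if $f_i$ is quasiconvex, and by balls if it is Lipschitz. By (3.1) and Lemma 2.1(i), there are bounded convex sets $P_i\ni0$ and constants $k,\rho>0$ such that $f_i\le k\tau$ on $\tau P_i$ for all small $\tau\in\Theta$, and

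$$\rho B^m\subset Cl\Big(\prod_iP_i-\Delta(B)\Big).\tag{3.2}$$

**Claim 3.1.** *If $f_i^{\nearrow}(0;v_i)\le r_i\in\mathbb R$ for every $i$, and $v\in X$, then*

$$\sum_ir_i+\frac{mk}\rho\max_i\|v_i-v\|\ge0 .$$

Put $d=\max_i\|v_i-v\|$ and fix $\varepsilon>0$. For small $\tau\in\Theta$, let $t=\rho\tau/(d+2\varepsilon)$. There are closed bounded convex sets $G_i$ with

$$\tau P_i+tv_i\subset G_i+\varepsilon tB,\qquad f_i\le k\tau+t(r_i+\varepsilon)\ \text{ on }G_i .\tag{3.3}$$

Indeed, if $f_i$ is quasiconvex, take the intersection of $S_{k\tau+t(r_i+\varepsilon)}(f_i)$ with a large ball, and apply (1.2) at each $y\in\tau P_i$. If $f_i$ is Lipschitz near $0$, take $G_i=Cl(\tau P_i+tv_i)$ and use the definition of Clarke's derivative.

For $p\in P_i$ and $b\in B$, we have

$$\tau p-\tau b=(\tau p+tv_i)-(tv+\tau b)-t(v_i-v).$$

So (3.2) and (3.3) give

$$\rho\tau B^m\subset Cl\Big(\prod_iG_i-\Delta(tv+\tau B)+t(d+\varepsilon)B^m\Big).$$

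Since $t(d+\varepsilon)<\rho\tau$, Lemma 2.1(ii) provides a point $x\in tv+\tau B$ that belongs to every $G_i$. For small $\tau$, local minimality yields

$$0\le\sum_if_i(x)\le mk\tau+t\sum_i(r_i+\varepsilon).$$

Divide by $t$ and let $\varepsilon\to0$. This proves the claim.

Now let $T\subset X^m\times\mathbb R$ be the convex cone of all pairs $\big((v_i)_i,\sum_ir_i\big)$ with $f_i^{\nearrow}(0;v_i)\le r_i\in\mathbb R$. Consider the seminorm $\pi=(mk/\rho)\operatorname{dist}(\cdot,\Delta(X))$, and put

$$q(\xi)=\inf\{r+\pi(\xi-\eta);\ (\eta,r)\in T\}.$$

The claim and $(0,0)\in T$ give $-\pi\le q\le\pi$, and $q$ is sublinear. By the Hahn–Banach theorem, $q$ has a linear minorant. Being majorized by $\pi$, this minorant is continuous and vanishes on $\Delta(X)$. So it has the form $(x_1^*,\dots,x_m^*)$ with $\sum_ix_i^*=0$.

Also $q(\eta)\le r$ for $(\eta,r)\in T$. Taking $(v_j,r_j)=(0,0)$ for $j\ne i$, we get $x_i^*\in\partial f_i(0)$. □

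In contrast with Theorem 2.1 and with the convex case, a closed subspace is not enough here.

**Example 3.1.** On $\mathbb R^2$, let

$$f_1(x,y)=\begin{cases}x,&y=0,\ x\le0,\\ \sqrt y,&y>0,\ x\le\sqrt y,\\+\infty&\text{otherwise},\end{cases}\qquad f_2(x,y)=\begin{cases}-2x,&y=0,\\+\infty&\text{otherwise}.\end{cases}$$

Both functions have closed convex level sets, and $0$ minimizes $f_1+f_2$. Moreover $D_\Theta(f_1;0)-D_\Theta(f_2;0)=\mathbb R\times\{0\}$.

If $f_1(x,y)=\lambda\in\mathbb R$ and $t>0$, then $f_1$ takes the value $\lambda+t$ at $(x+t,\max\{\lambda+t,0\}^2)$. This point is within $2(|\lambda|+t)t$ of $(x+t,y)$. Hence $f_1^{\nearrow}(0;(1,0))\le1$. Since $\partial f_2(0)=\{-2\}\times\mathbb R$, we get $0\notin\partial f_1(0)+\partial f_2(0)$.

## 4. Minimization on all closed convex sets

Assumptions (H1)–(H3), like $\kappa(f;x_0)<\infty$, involve $f$ alone. We determine the weakest assumption of this kind.

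**Theorem 4.1.** *Let $f\colon X\to\mathbb R\cup\{+\infty\}$ be l.s.c., quasiconvex and finite at $x_0$. The following are equivalent.*

(i) *Condition (1.1) holds for every closed convex set $C$ such that $x_0$ solves $(\mathcal P)$.*

(ii) *Either $0\in\partial f(x_0)$, or else $\tilde S_{f(x_0)}(f)$ has nonempty interior, $\partial f(x_0)$ is nonempty and $\mathbb R^+\partial f(x_0)$ is $w^*$-closed.*

We use the following form of the formula of Hassouni and Jaddar [6], with a short proof for completeness.

**Lemma 4.1.** *Let $f$ be as in Theorem 4.1, with $\partial f(x_0)\neq\varnothing$ and $0\notin\partial f(x_0)$. Then $x_0\in Cl(\tilde S_{f(x_0)}(f))$, and $N(\tilde S_{f(x_0)}(f);x_0)$ is the $w^*$-closure of $\mathbb R^+\partial f(x_0)$.*

*Proof.* Write $h=f^{\nearrow}(0;\cdot)$. Let $z\in S$. For $y$ near $0$ we have $f(y)>f(z)$, so $f(y+t(z-y))\le f(y)$ for $0<t\le1$. Hence $h(z)\le0$.

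If $h(v)<0$, then (1.2) with $y=0$ gives $v\in Cl(\mathbb R^+S)$ and $0\in Cl(S)$. Such a $v$ exists because $0\notin\partial f(0)$. By sublinearity, $\{h<0\}$ is dense in $\{h\le0\}$. Thus $Cl(\mathbb R^+S)=\{h\le0\}$, which is the polar cone of $\partial f(0)$. The bipolar theorem concludes. □

*Proof of Theorem 4.1.* Both statements hold if $0\in\partial f(0)$, so assume that $0\notin\partial f(0)$.

(ii)⇒(i). Separate $S$ from $C$. Since $0\in C\cap Cl(S)$, we obtain $u^*\ne0$ with $u^*\in N(S;0)$ and $-u^*\in N(C;0)$. By Lemma 4.1, a positive multiple of $u^*$ belongs to $\partial f(0)$.

(i)⇒(ii). The choice $C=\{0\}$ shows that $\partial f(0)\ne\varnothing$.

Let $0\ne u^*\in N(S;0)$. The closed convex set $C=\{x;\ \|x\|^2\le\langle u^*,x\rangle\}$ contains $0$ and misses $S$, and $N(C;0)=-\mathbb R^+u^*$. By (i), a positive multiple of $u^*$ lies in $\partial f(0)$. Together with Lemma 4.1, this gives $\mathbb R^+\partial f(0)=N(S;0)$, which is $w^*$-closed.

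It remains to find an interior point of $S$. Fix $v$ with $f^{\nearrow}(0;v)<0$. If a closed convex set $C\ni0$ satisfies $v\in Cl(\mathbb R^+C)$, then (1.1) fails for it, so by (i) it meets $S$. Applying this to the segment $[0,v]$ and rescaling, we may assume that $v\in S$.

Suppose that $A=S_0(f)$ has empty interior. By Baire's theorem, there is $w$ outside all the sets $jA-kv$, where $j$ and $k$ are positive integers. The compact convex set

$$C=\{av+bw;\ 0\le a\le1,\ a^2\le b\le1\}$$

contains $0$ and satisfies $v\in Cl(\mathbb R^+C)$. So it contains a point $z=av+bw$ of $S$, and $b>0$ because $0\notin S$. For a positive integer $k\ge a/b$, we have

$$w+kv=z/b+(k-a/b)v .$$

This point lies in $jA$ for large $j$, since $A$ is convex and contains $0$, $z$ and $v$. That contradicts the choice of $w$.

So $A$ has nonempty interior. Choose $r<0$ with $f^{\nearrow}(0;v)\le r$, then $\varepsilon\in(0,-r)$, then $\delta$ as in (1.2). The set $A\cap\delta B$ contains a ball $c+\alpha B$. For $0<t\le\delta$, (1.2) gives

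$$c+tv+\alpha B\subset G+\varepsilon tB,$$

where $G\subset S$ is the intersection of $S_{t(r+\varepsilon)}(f)$ with a large closed ball. Take $t$ with $\varepsilon t<\alpha$. Lemma 2.1(ii), applied to translates of $G$, shows that $G$ contains the open ball of center $c+tv$ and radius $\alpha-\varepsilon t$. □

We end with constraints given by quasiconvex functions, as in [7, Corollary 2.1]. For quasiconvex data, the local Lipschitz assumption in Clarke's multiplier rule [3] can be replaced by the finiteness of $\kappa$, and no singular subgradients appear.

**Corollary 4.1.** *Let $g_0,\dots,g_p$ be l.s.c., quasiconvex and finite at $x_0$, with $\kappa(g_i;x_0)<+\infty$ for every $i$. Let $C$ be closed and convex. If $x_0$ is a local minimizer of $g_0$ on*

$$\{x\in C;\ g_i(x)\le0,\ i=1,\dots,p\},$$

*then there are $\lambda_0,\dots,\lambda_p\ge0$, not all zero, such that $\lambda_ig_i(x_0)=0$ for $i\ge1$ and*

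$$0\in\sum_{i=0}^p\lambda_i\,\partial g_i(x_0)+N(C;x_0).$$

*Proof.* By Theorem 2.1, each $g_i$ satisfies (i) of Theorem 4.1. In particular $\partial g_i(x_0)\ne\varnothing$. Let $I$ consist of $0$ and the indices of the active constraints. If $0\in\partial g_i(x_0)$ for some $i\in I$, take $\lambda_i=1$ and the other multipliers zero.

Otherwise, for $i\in I$, let $U_i$ be the interior of $\tilde S_{g_i(x_0)}(g_i)$. By Theorem 4.1 and Lemma 4.1, $U_i$ is nonempty, $x_0\in Cl(U_i)$, and $N(U_i;x_0)=\mathbb R^+\partial g_i(x_0)$.

The inactive constraints hold near $x_0$, because finiteness of $\kappa$ implies upper semicontinuity at $x_0$. So, for small $\delta>0$, the open convex set $\prod_{i\in I}U_i$ misses $\Delta(C\cap(x_0+\delta B))$ in $X^I$. The point $(x_0,\dots,x_0)$ lies in the closure of both sets. Separating them gives functionals $u_i^*\in N(U_i;x_0)$, not all zero, with $-\sum_{i\in I}u_i^*\in N(C;x_0)$.

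Write $u_i^*=\lambda_ix_i^*$ with $\lambda_i\ge0$ and $x_i^*\in\partial g_i(x_0)$, and put $\lambda_i=0$ for $i\notin I$. □

## References

[1] H. Attouch, H. Brezis, Duality for the sum of convex functions in general Banach spaces, in *Aspects of Mathematics and its Applications*, North-Holland, 125–133 (1986).

[2] S. Caro, R. Correa, A. Hantoute, *Normal cones to sublevel sets of convex and quasi-convex supremum functions*, arXiv:2602.10342 (2026).

[3] F.H. Clarke, *Optimization and Nonsmooth Analysis*, New York, Wiley-Interscience, 1983.

[4] J.-P. Crouzeix, A review of continuity and differentiability properties of quasiconvex functions on $\mathbb R^n$, in *Convex Analysis and Optimization* (J.-P. Aubin, R. Vinter, eds.), Pitman, 18–34 (1982).

[5] I. Ekeland, On the variational principle, *J. Math. Anal. Appl.*, **47**, 324–353 (1974).

[6] A. Hassouni, A. Jaddar, Quasiconvex functions and applications to optimality conditions in nonlinear programming, *Appl. Math. Lett.*, **14**, 241–244 (2001).

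[7] A. Jaddar, Y. Jabri, A necessary optimality condition for quasiconvex functions on closed convex sets, *Ann. Univ. Craiova Math. Comp. Sci. Ser.*, **31**, 43–46 (2004).

[8] A. Jourani, L. Thibault, Extensions of subdifferential calculus rules in Banach spaces, *Canad. J. Math.*, **48**, 834–848 (1996).

[9] B.S. Mordukhovich, *Variational Analysis and Generalized Differentiation I, II*, Berlin, Springer, 2006.

[10] H. Rådström, An embedding theorem for spaces of convex sets, *Proc. Amer. Math. Soc.*, **3**, 165–169 (1952).

[11] S.M. Robinson, Regularity and stability for convex multivalued functions, *Math. Oper. Res.*, **1**, 130–143 (1976).

[12] R.T. Rockafellar, Directionally Lipschitzian functions and subdifferential calculus, *Proc. London Math. Soc.*, **39**, 331–355 (1979).

[13] R.T. Rockafellar, Generalized directional derivatives and subgradients of nonconvex functions, *Canad. J. Math.*, **32**, 257–280 (1980).

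[14] S. Suzuki, Karush–Kuhn–Tucker type optimality condition for quasiconvex programming in terms of Greenberg–Pierskalla subdifferential, *J. Global Optim.*, **79**, 191–202 (2021).
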